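\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{palatino}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\TN}[1]{\|#1\|_2}
\newcommand{\FN}[1]{\|#1\|_{\mathrm F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bf Provably Competitive Leverage Score Sampling and the\\ Approximability of Spectral Norm Column Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deterministic leverage score sampling is known to give relative-error approximations in the spectral norm when the scores decay quickly. We ask what can be guaranteed for \emph{every} matrix, if the error is compared with that of other subsets of columns.

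Let $C_*$ contain any $k$ columns of an $m\times n$ matrix $A$, and let $X$ be any coefficient matrix with $\TN{X}\le\gamma$. We analyze a deterministic rule that, after a warm start, repeatedly keeps the column with the largest weighted leverage score in the residual. It reaches spectral error $(1+\eps)\TN{A-C_*X}$ with $O(k+\gamma^2k\log(2k)/\eps^2)$ columns. A second algorithm, based on semidefinite programming, needs only $2k+\lceil 2\gamma^2k/\eps^2\rceil$ columns.

We then show that this number is optimal up to an absolute constant: for fixed $\gamma\ge4\eps$, reaching the same error with $\gamma^2k/(192\eps^2)$ columns is NP-hard. If the coefficients are unrestricted, it is NP-hard to come within a factor $(1-\xi)\sqrt{n/c}$ of the best $k$ columns using $c=bk$ columns, for any constants $\xi>0$ and $b$. As $b$ grows, this matches the known upper bound, including its leading constant.
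\end{abstract}

\section{Introduction}\label{sec:intro}

A few actual columns of a data matrix often summarize it well, and they are easier to interpret than singular vectors. We study how to find such columns when the error is measured in the spectral norm.

\medskip
\noindent\textsc{Spectral Column Subset Selection Problem (CSSP).} \emph{Given $A\in\R^{m\times n}$ and $k<n$, choose $k$ columns of $A$, forming a matrix $C$, to minimize
$$\TN{A-CC^\dagger A}.$$
The minimum is denoted by $\OPT_k(A)$.}

\medskip
As is customary, an algorithm may \emph{oversample} and return $c\ge k$ columns. One of the oldest selection rules uses the following quantities.

\begin{definition}[Leverage scores]
Let $v_1,v_2,\dots$ be the right singular vectors of $A$, ordered by decreasing singular value. The rank-$k$ leverage score of column $i$ is $\ell_i^{(k)}(A)=\sum_{j\le k}v_j(i)^2$.
\end{definition}

Jolliffe~\cite{Jol72} proposed selecting the variables that weigh most in the leading principal components. Papailiopoulos, Kyrillidis and Boutsidis~\cite{PKB14} analyzed the rule that keeps the largest leverage scores. They proved that if the scores follow a steep enough power law, then $\mathrm{poly}(k,1/\eps)$ columns have spectral error at most $(1+\eps)\TN{A-A_k}$, where $A_k$ is the best rank-$k$ approximation of $A$.

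A result of that form needs an assumption. There are matrices for which every set of $c$ columns has error about $\sqrt{n/c}\,\TN{A-A_k}$~\cite{BDM14}. This obstruction, however, only concerns matrices that have no good columns. It says nothing about whether good columns can be \emph{found} when they exist. This suggests a question: \emph{On an arbitrary matrix, can a deterministic leverage score rule compete with the best subset of columns, and can any efficient algorithm do better?}

\subsection{Contributions}

We show that the answer is governed by the size of the coefficients that the competing subset uses. Call $(C_*,X)$ a \emph{$(k,\gamma)$-decomposition} of $A$ if $C_*$ consists of $k$ columns of $A$ and $X\in\R^{k\times n}$ has $\TN{X}\le\gamma$. Its \emph{error} is $\TN{A-C_*X}$. The norm of $X$ bounds how much a perturbation of $C_*$ is amplified, and it is a standard measure of the quality of an interpolative decomposition~\cite{M23}.

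\begin{enumerate}
\item An adaptive version of deterministic leverage score sampling comes within a factor $1+\eps$ of every $(k,\gamma)$-decomposition using $O(k+\gamma^2k\log(2k)/\eps^2)$ columns (Theorem~\ref{thm:greedy}). Nothing is assumed about the scores or the singular values.
\item A semidefinite program removes the logarithm (Theorem~\ref{thm:sdp} and Corollary~\ref{cor:count}). If $A$ has full column rank and $\sigma_{k+1}(A)/\sigma_n(A)=O(1)$, this gives error $(1+\eps)\OPT_k(A)$ with $O(k/\eps^2)$ columns (Corollary~\ref{cor:opt}).
\item Unless $\mathrm P=\mathrm{NP}$, every polynomial-time algorithm with the guarantee in the first item needs $\Omega(\gamma^2k/\eps^2)$ columns, for all fixed $\gamma\ge4\eps$. With unrestricted coefficients and any constant oversampling factor, the ratio $\sqrt{n/c}$ cannot be beaten, even if $k$ columns as accurate as the SVD are promised to exist (Theorem~\ref{thm:hard}).
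\end{enumerate}

The column counts in terms of $\gamma$ are informative only when $\gamma/\eps$ is well below $\sqrt{n/k}$, and the best subset of a given matrix may need larger coefficients. The third item shows that, in the worst case, all efficient algorithms share this limitation. Our results are theoretical, and we report no experiments.

\subsection{Notation}

The singular values of $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, padded with zeros, so $\TN{A-A_k}=\sigma_{k+1}(A)$. We assume $1\le k<\rank(A)$. A \emph{sampling matrix} $S$ has distinct standard basis vectors as its columns, so $AS$ is a subset of the columns of $A$. The \emph{residual} of a subset $C$ is $R=A-CC^\dagger A$, and $r_i$ is the $i$-th column of $R$. We write $x_+=\max\{x,0\}$ and use $\preceq$ for the positive semidefinite order. Logarithms are natural. Every $(k,\gamma)$-decomposition has error at least $\OPT_k(A)\ge\sigma_{k+1}(A)$.

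\section{Adaptive Deterministic Column Sampling}\label{sec:alg}

Both of our algorithms begin with a \emph{warm start of size $s$}, where $s\ge k$. If $\rank(A)\le s$, this is a basis of the column space, and we are done. Otherwise, we take $s$ linearly independent columns $C_0$. We then exchange one selected column for an unselected one for as long as some exchange multiplies $\det(C_0\T C_0)$ by more than $1+1/s$. This is the exchange rule of strong rank-revealing QR~\cite{GE96}. On rational input it stops after polynomially many exchanges, because the determinant grows geometrically and has polynomial bit length.

\medskip
\noindent\textbf{Algorithm 1} (input: $A$, $k$, $\eps>0$ and a number of rounds $r$).

\smallskip
\noindent\textbf{Step 1:} Let $C$ be a warm start of size $2k$, and set $\eta=\eps\,\sigma_{k+1}(A)/(2\log(8k))$.

\smallskip
\noindent\textbf{Step 2:} Compute the residual $R$ of $C$, and stop if $R=0$. Let $\sigma_j$ and $v_j$ be the singular values and right singular vectors of $R$. Compute the weights and scores
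$$
w_j=\sigma_j^2\Big(\cosh\frac{\sigma_j}{\eta}-\cosh\frac{\sigma_{k+1}}{\eta}\Big),
\qquad
\bar\ell_i=\sum_{j=1}^k w_j\,v_j(i)^2 .
$$

\noindent\textbf{Step 3:} Among the indices with $r_i\ne0$, take one with the largest $\bar\ell_i$, and add that column of $A$ to $C$. Return to Step 2 until $r$ columns have been added.

\medskip
Since $w_1\ge\dots\ge w_{k+1}=0$, the score is a nonnegative combination of ordinary leverage scores:
$$\bar\ell_i=\sum_{j=1}^k(w_j-w_{j+1})\,\ell_i^{(j)}(R).$$
Each round needs only the leading $k+1$ singular values of the residual and $k$ singular vectors. The order in which columns are selected does not depend on $\gamma$.

The second algorithm obtains its column weights from a convex program.

\medskip
\noindent\textbf{Algorithm 2} (input: $A$, an initial set of columns $C_0$, and $r\ge1$).

\smallskip
\noindent\textbf{Step 1:} Compute the residual $R$ of $C_0$ and ignore its zero columns.

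\smallskip
\noindent\textbf{Step 2:} Over square matrices $Z$, vectors $p$ and scalars $\lambda$, solve the semidefinite program
\begin{equation}\label{eq:sdp}
\min\ \TN{R-RZ}+\frac{\lambda}{2}+\frac1{2r}\sum_ip_i\TN{r_i}^2
\qquad\text{subject to}\qquad
\begin{pmatrix}\diag(p)&Z\\ Z\T&\lambda I\end{pmatrix}\succeq0 .
\end{equation}

\noindent\textbf{Step 3:} Select at most $r$ columns of $B=R\diag(p)^{1/2}$ by the greedy procedure of Lemma~\ref{lem:barrier}. Output $C_0$ together with the corresponding columns of $A$.

\medskip
We state our bounds for exact SVDs and an exact solution of~\eqref{eq:sdp}. On rational input, the only step of Algorithm~2 that leaves rational arithmetic is solving~\eqref{eq:sdp}. That program is strictly feasible and has explicitly bounded sublevel sets. Hence a feasible point within $2^{-t}$ of optimal can be found in time polynomial in $t$ and the input length. Using such a point adds at most $2^{-t}$ to the error.

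\section{Approximation guarantees}\label{sec:main}

Our first result concerns the leverage score rule. Theorems~\ref{thm:greedy}, \ref{thm:sdp} and~\ref{thm:hard} and their corollaries are proved in Section~\ref{sec:proofs}.

\begin{theorem}\label{thm:greedy}
Let $\eps,\gamma>0$ and $r\ge32\gamma^2k\log(8k)/\eps^2$. Algorithm~1 outputs at most $2k+r$ columns $C$, and every $(k,\gamma)$-decomposition $(C_*,X)$ of $A$ satisfies
$$\TN{A-CC^\dagger A}\le\TN{A-C_*X}+\eps\TN{A-A_k}\le(1+\eps)\TN{A-C_*X}.$$
\end{theorem}

Algorithm~2 competes with a larger class. Its competitor may use any number of columns and may rescale them.

\begin{theorem}\label{thm:sdp}
Let $C_0$ be any set of columns of $A$, with residual $R$. Algorithm~2 adds at most $r$ columns to $C_0$. For every diagonal $D\in\R^{n\times n}$ and every $X\in\R^{n\times n}$, its output satisfies
$$\TN{A-CC^\dagger A}\le\TN{A-ADX}+\frac{\FN{RD}\TN{X}}{\sqrt r}.$$
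\end{theorem}

\begin{corollary}\label{cor:count}
Let $C_0$ be a warm start of size $s\ge k$. For every $(k,\gamma)$-decomposition $(C_*,X)$, the output of Algorithm~2 satisfies
\begin{equation}\label{eq:cor}
\TN{A-CC^\dagger A}\le\TN{A-C_*X}+\gamma\sqrt{\frac{s+2}{s+1-k}\cdot\frac kr}\ \TN{A-A_k}.
\end{equation}
In particular, with $s=2k$, a total of $2k+\lceil2\gamma^2k/\eps^2\rceil$ columns suffices for error $(1+\eps)\TN{A-C_*X}$.
\end{corollary}

If the trailing singular values are comparable, the coefficients need not be restricted at all.

\begin{corollary}\label{cor:opt}
Let $A$ have full column rank, and let $\kappa=\sigma_{k+1}(A)/\sigma_n(A)$. With a warm start of size $2k$ and $r=\lceil2\kappa^2k/\eps^2\rceil$, Algorithm~2 achieves $\TN{A-CC^\dagger A}\le(1+\eps)\OPT_k(A)$.
\end{corollary}

The $k$ leading singular values do not enter $\kappa$. The corollary thus covers an arbitrarily strong rank-$k$ signal above a well-conditioned noise floor.

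\subsection{The number of sampled columns is optimal}

\begin{theorem}\label{thm:hard}
In each of the following settings it is NP-hard to distinguish the two cases, given an integer $k$ and a rational matrix $A$ with $n$ columns and $\TN{A-A_k}=1$.
\begin{enumerate}
\item[(a)] Fix a rational $\eps>0$ and any $\gamma\ge4\eps$.

\textsc{Yes:} $A$ has a $(k,\gamma)$-decomposition with error $1$.

\textsc{No:} Every set $C$ of at most $\gamma^2k/(192\eps^2)$ columns has $\TN{A-CC^\dagger A}>1+\eps$.

\item[(b)] Fix an integer $b\ge1$ and a rational $\xi\in(0,1)$, and consider instances with $bk\le n^{\xi}$.

\textsc{Yes:} $A$ has a $(k,\gamma)$-decomposition with error $1$, where $\gamma^2=(1+\xi)n/k$.

\textsc{No:} Every set $C$ of at most $bk$ columns has $\TN{A-CC^\dagger A}\ge(1-\xi)\sqrt{n/(bk)}$.
\end{enumerate}
\end{theorem}

Assume $\mathrm P\ne\mathrm{NP}$. For fixed $\gamma\ge4\eps$, part (a) shows that Algorithm~2 uses the smallest possible number of columns up to an absolute constant. Algorithm~1 does so up to a factor $O(\log(2k))$. This holds for large $\eps$ as well as small.

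Part (b) determines the leading constant in~\eqref{eq:cor}. Suppose that we may select $c=bk$ columns, with $b$ large. Taking $s=\lceil\sqrt b\,\rceil k$ and $r=c-s$ gives
$$\TN{A-CC^\dagger A}\le\TN{A-C_*X}+\big(1+O(b^{-1/2})\big)\,\gamma\sqrt{k/c}\ \TN{A-A_k}.$$
By part (b), no polynomial-time algorithm can replace the factor $1+O(b^{-1/2})$ by a constant below $1$ for all $\gamma$. Part (b) also shows that $\OPT_k(A)$ cannot be approximated within $n^{1/2-\xi}$, for any constant $\xi>0$ and any constant oversampling factor.

\subsection{Theoretical comparison to state of the art}

Boutsidis, Drineas and Magdon-Ismail~\cite[Theorem 1.1]{BDM14} select $c>k$ columns in deterministic polynomial time with
$$\TN{A-CC^\dagger A}\le\Big(1+\frac{1+\sqrt{n/c}}{1-\sqrt{k/c}}\Big)\TN{A-A_k}.$$
When the competitor has coefficients of norm $\gamma$, Corollary~\ref{cor:count} in effect replaces the dimension $n$ by $\gamma^2k$. The bound above was known to be tight as a comparison with the SVD. Theorem~\ref{thm:hard}(b) shows that it is also asymptotically optimal as a polynomial-time approximation of $\OPT_k(A)$, when $c/k$ is a large constant and $n/c\to\infty$.

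The analysis in~\cite{PKB14} finds a sampling matrix $S$ with $\sigma_k^2(V_k\T S)>1-\eps$, where $V_k=[v_1,\dots,v_k]$. The associated coefficient matrix $(V_k\T S)^\dagger V_k\T$ has norm less than $(1-\eps)^{-1/2}$. The subsets certified there thus belong to the case $\gamma\approx1$, with $k$ replaced by the size of the subset. Under their decay assumption, their column count is smaller than the one obtained by applying our theorems to that subset. Our theorems apply to every $\gamma$ without that assumption, and Section~\ref{sec:adapt} shows that the non-adaptive rule has no such guarantee.

Finally, take $D=X=I$ in Theorem~\ref{thm:sdp}, and let $C_0$ be the $2k$ columns of~\cite{GS12}, for which $\FN{R}^2\le2\FN{A-A_k}^2$. The error is then at most $\sqrt{2/r}\,\FN{A-A_k}$. This is the type of bound that ridge leverage and stable rank methods provide for decaying spectra~\cite{CMM17,CNW16}.

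\section{Related work}\label{sec:related}

For the Frobenius norm, leverage score sampling gives relative error on every matrix~\cite{DMM08}, and about $k/\eps$ columns are necessary and sufficient~\cite{BDM14,GS12}. The deterministic analysis of~\cite{PKB14} has been carried over to ridge and generalized leverage scores~\cite{McC18,OMG22}. Spectral norm bounds that adapt to the singular values or singular vectors appear in~\cite{BBC20,CXX23,ABD23}. Those bounds are expressed through the SVD. We know of no earlier spectral norm guarantee against a competing subset of the kind given in Section~\ref{sec:main}.

Guarantees against the best subset are known for Euclidean and Frobenius objectives, with a condition number in the column count. Natarajan~\cite{Nat95} proved one for sparse regression, and related analyses of greedy column selection appear in~\cite{CM12,ABF16}. Bounds relative to the optimum are also known for experimental design, including the maximization of $\sigma_k(V_k\T S)$~\cite{ALSW21}. That criterion does not see correlations among the columns of $A-A_k$, which are decisive in our examples.

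Our algorithms combine several existing ideas. Pivoting on the leading right singular vector of the residual goes back to Chan and Hansen~\cite{CH94}. Exponential spectral potentials are familiar from matrix multiplicative weights~\cite{AK07}. Theorem~\ref{thm:sdp} can be read as a spectral norm analogue of Maurey's lemma~\cite{Pis81}. The constraint in~\eqref{eq:sdp} describes a Pietsch factorization, which Tropp~\cite{Tro09} used to select well-conditioned columns. Lemma~\ref{lem:warm} follows the maximal volume arguments of~\cite{GE96,OZ18}, and Lemma~\ref{lem:barrier} uses the barrier method of~\cite{BSS12}. We claim no novelty for these two lemmas.

On the negative side, the Frobenius CSSP is NP-complete~\cite{Shi21} and has no approximation scheme under the Unique Games Conjecture~\cite{Civ14}. Ipsen and Saibaba~\cite{IS25} prove hardness for many other selection criteria. These results concern selecting exactly $k$ columns. Hardness with oversampling is known for sparse regression~\cite{FKT15}, where the target vector is not among the columns that may be selected.

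\section{Proofs}\label{sec:proofs}

We begin with the property of the warm start that both algorithms use.

\begin{lemma}\label{lem:warm}
After a warm start of size $s\ge k$, every column of the residual satisfies
$$\TN{r_i}^2\le\frac{s+2}{s+1-k}\,\sigma_{k+1}^2(A).$$
\end{lemma}

\begin{proof}
Suppose $r_i\ne0$. Let $K$ be the Gram matrix of the $s$ selected columns together with column $i$. It is invertible, and $(K^{-1})_{ii}=1/\TN{r_i}^2$. For any index $j$ of $K$, the entry $(K^{-1})_{jj}$ is the Gram determinant of the other $s$ columns divided by $\det K$. The stopping rule therefore gives $(K^{-1})_{jj}\le(1+1/s)(K^{-1})_{ii}$ for $j\ne i$, so $\tr K^{-1}\le(s+2)/\TN{r_i}^2$. By interlacing, at least $s+1-k$ eigenvalues of $K$ are at most $\sigma_{k+1}^2(A)$. Hence $\tr K^{-1}\ge(s+1-k)/\sigma_{k+1}^2(A)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:greedy}}

Fix a $(k,\gamma)$-decomposition $(AS,X)$, and let $\tau$ be its error. For the current residual $R$, write $\sigma_j,u_j,v_j$ for its singular values and its left and right singular vectors. We track the potential
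$$\Phi(R)=\sum_{j=1}^k\cosh(\sigma_j/\eta).$$
Put $\psi_j=\cosh(\sigma_j/\eta)-\cosh(\sigma_{k+1}/\eta)$. Since $u_j\T r_i=\sigma_jv_j(i)$, the scores can be written as
\begin{equation}\label{eq:score}
\bar\ell_i=\sum_{j=1}^k\psi_j\,(u_j\T r_i)^2 .
\end{equation}
The first lemma says that a column with a large score reduces the potential. The second says that such a column exists.

\begin{lemma}\label{lem:drop}
If a column with $r_i\ne0$ is selected, the new residual $R'$ satisfies $\Phi(R')\le\Phi(R)-\bar\ell_i/\TN{r_i}^2$.
\end{lemma}

\begin{proof}
Let $u=r_i/\TN{r_i}$, $M=RR\T$ and $M'=R'(R')\T$. Since $R'=(I-uu\T)R$, we have $M'=(I-uu\T)M(I-uu\T)$. Let $a=\cosh(\sigma_{k+1}/\eta)$, and define
$$g(t)=\big(\cosh(\sqrt t/\eta)-a\big)_+,\qquad t\ge0.$$
The function $\cosh(\sqrt t/\eta)$ is a power series in $t$ with nonnegative coefficients, so $g$ is convex. Also $g(0)=0$.

Choose an orthonormal basis $x_1,\dots,x_{m-1}$ of $u^\perp$ consisting of eigenvectors of $M'$. The corresponding eigenvalues are $x_l\T Mx_l$. By Jensen's inequality,
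$$\tr g(M')=\sum_lg(x_l\T Mx_l)\le\sum_lx_l\T g(M)x_l=\tr g(M)-u\T g(M)u.$$
Now $\Phi(R)=ka+\tr g(M)$ and $\Phi(R')\le ka+\tr g(M')$. Finally, $u\T g(M)u=\bar\ell_i/\TN{r_i}^2$ by~\eqref{eq:score}.
\end{proof}

\begin{lemma}\label{lem:exists}
In every round, $\displaystyle\max_i\bar\ell_i\ge\frac1{k\gamma^2}\sum_{j=1}^k\psi_j\,(\sigma_j-\tau)_+^2$.
\end{lemma}

\begin{proof}
We have $R-RSX=(I-CC^\dagger)(A-ASX)$, so $\TN{R-RSX}\le\tau$. Therefore
$$\sigma_j=\TN{u_j\T R}\le\tau+\gamma\TN{u_j\T RS},$$
which gives $\TN{u_j\T RS}^2\ge(\sigma_j-\tau)_+^2/\gamma^2$. By~\eqref{eq:score}, the scores of the $k$ columns sampled by $S$ sum to $\sum_j\psi_j\TN{u_j\T RS}^2$. The largest score is at least their average.
\end{proof}

We now combine the two lemmas. We may assume that the residual never vanishes. Zero columns have score zero, so the algorithm always selects a column of maximum score. Selecting more columns never increases $\TN{r_i}$. Thus Lemma~\ref{lem:warm} with $s=2k$ gives $\TN{r_i}^2\le2\sigma_{k+1}^2(A)$ in every round. With $\Gamma=2k\gamma^2\sigma_{k+1}^2(A)$, we obtain
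\begin{equation}\label{eq:progress}
\Phi(R)-\Phi(R')\ge\frac1\Gamma\sum_{j=1}^k\psi_j\,(\sigma_j-\tau)_+^2 .
\end{equation}

Define the gap
$$\Delta=\eta\log\frac{\Phi(R)}{4k}-\tau .$$
By~\eqref{eq:progress} it never increases. Suppose that $\Delta>0$, and call $j\le k$ \emph{heavy} if $\cosh(\sigma_j/\eta)\ge\Phi(R)/(2k)$. The heavy indices contribute at least half of $\Phi(R)$. Since $\cosh x\le e^x$ for $x\ge0$, each heavy index has $\sigma_j-\tau\ge\Delta$. Moreover $\sigma_{k+1}\le\sigma_{k+1}(A)\le\tau$, so
$$\cosh(\sigma_{k+1}/\eta)\le e^{\tau/\eta}<\Phi(R)/(4k).$$
Hence $\psi_j\ge\frac12\cosh(\sigma_j/\eta)$ for heavy $j$. The right side of~\eqref{eq:progress} is therefore at least $\Phi(R)\Delta^2/(4\Gamma)$. Taking logarithms, the next gap satisfies
$$\Delta'\le\Delta-\frac{\eta}{4\Gamma}\Delta^2 .$$
If $\Delta'>0$, this implies $1/\Delta'\ge1/\Delta+\eta/(4\Gamma)$. After $r$ rounds we thus have $\Delta\le4\Gamma/(\eta r)$, whether or not the gap stayed positive.

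Since $e^{\sigma_1/\eta}\le2\Phi(R)$, the final residual satisfies
$$\TN{R}\le\tau+\eta\log(8k)+\frac{4\Gamma}{\eta r}
=\tau+\Big(\frac\eps2+\frac{16\gamma^2k\log(8k)}{\eps r}\Big)\sigma_{k+1}(A)
\le\tau+\eps\,\sigma_{k+1}(A).$$
The second inequality of the theorem follows from $\sigma_{k+1}(A)\le\tau$.\qed

\subsection{Proof of Theorem~\ref{thm:sdp} and its corollaries}

Bounds of the order given in the next lemma are known (see~\cite{CNW16}). We include a proof because we need the constant.

\begin{lemma}\label{lem:barrier}
Given a matrix $B$ and $r\ge1$, one can select in deterministic polynomial time at most $r$ nonzero columns of $B$ such that the orthogonal projector $P$ onto their span satisfies $\TN{(I-P)B}^2\le\FN{B}^2/(r+1)$.
\end{lemma}

\begin{proof}
The case $B=0$ is trivial, so normalize $\FN{B}=1$. Let $B_j$ be the residual of $B$ after $j$ selections, and let $K_j=B_j\T B_j$. We maintain the invariant
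$$jK_j\prec I\qquad\text{and}\qquad\tr G_j\le1,\quad\text{where }G_j=K_j(I-jK_j)^{-1}.$$
It holds for $j=0$. It implies $G_j\preceq I$, that is, $K_j\preceq I/(j+1)$. For $j=r$ this is the claim.

Suppose that the invariant holds for some $j<r$. If $\rank K_j\le1$, at most one more column makes the residual zero, and we stop. Otherwise $G_j\prec I$, so $(j+1)K_j\prec I$. Define
$$H=K_j\big(I-(j+1)K_j\big)^{-1}\succeq0 .$$
Then $G_j=H(I+H)^{-1}$. The Cauchy--Schwarz inequality, applied to the eigenvalues of $H$, gives
\begin{equation}\label{eq:cs}
(\tr H)^2\le\tr G_j\cdot(\tr H+\tr H^2)\le\tr H+\tr H^2 .
\end{equation}
Among the indices with $H_{ii}>0$, select one that maximizes $(H^2)_{ii}/H_{ii}$. The other indices have $(H^2)_{ii}=0$, so the maximum is at least $\tr H^2/\tr H$. We have $(j+1)K_{j+1}\preceq(j+1)K_j\prec I$, and we claim that
\begin{equation}\label{eq:schur}
G_{j+1}=H-\frac{He_ie_i\T H}{H_{ii}} .
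\end{equation}
Together with~\eqref{eq:cs}, this gives $\tr G_{j+1}\le\tr H-\tr H^2/\tr H\le1$, as required.

To verify~\eqref{eq:schur}, let $F=I-(j+1)B_jB_j\T\succ0$ and $b=B_je_i$, and note that $H=B_j\T F^{-1}B_j$. For a fixed $x$, maximize $2x\T B_j\T y-y\T Fy$ over $y\perp b$. A Lagrange multiplier gives the value
$$x\T B_j\T\Big(F^{-1}-\frac{F^{-1}bb\T F^{-1}}{b\T F^{-1}b}\Big)B_jx,$$
which is the quadratic form of the right side of~\eqref{eq:schur}. On $b^\perp$ we have $B_j\T y=B_{j+1}\T y$, so we may replace $B_j$ by $B_{j+1}$ in the objective and in $F$. After this replacement, the unconstrained maximizer lies in the range of $B_{j+1}$, and hence in $b^\perp$. The maximum therefore also equals $x\T G_{j+1}x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
We first show that the error is at most the objective value of the feasible point $(Z,p,\lambda)$ used in Step~3. Feasibility gives $ZZ\T\preceq\lambda\diag(p)$, and so $RZZ\T R\T\preceq\lambda BB\T$. Let $P$ be the projector from Lemma~\ref{lem:barrier}. The selected columns of $B$ are nonzero multiples of columns of $R$, so $A-CC^\dagger A=(I-P)R$. Then
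$$
\TN{(I-P)R}\le\TN{R-RZ}+\sqrt\lambda\,\TN{(I-P)B}
\le\TN{R-RZ}+\frac\lambda2+\frac{\FN{B}^2}{2r}.
$$
The last expression is the objective of~\eqref{eq:sdp}.

Next we bound the optimal value. Given $D$, $X$ and any $\lambda>0$, set $Z=DX$ and $p_i=\TN{X}^2D_{ii}^2/\lambda$. This point is feasible, because $ZZ\T\preceq\TN{X}^2D^2$. Deleting the indices of the zero columns of $R$ preserves feasibility and does not increase the objective. Since $R-RDX=(I-C_0C_0^\dagger)(A-ADX)$, the objective is at most
$$\TN{A-ADX}+\frac\lambda2+\frac{\TN{X}^2\FN{RD}^2}{2\lambda r}.$$
Taking the infimum over $\lambda$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
Write $C_*=AS$. Apply Theorem~\ref{thm:sdp} with the diagonal matrix $SS\T$ and the coefficient matrix $SX$. By Lemma~\ref{lem:warm}, $\FN{RSS\T}^2\le k\,\frac{s+2}{s+1-k}\,\sigma_{k+1}^2(A)$. For $s=2k$ the fraction equals $2$.
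\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
Let $AS$ be an optimal set of $k$ columns, and let $X=(AS)^\dagger A$. Then $XS=I_k$, so $SX$ is an idempotent matrix different from $0$ and $I$. Every such matrix $P$ satisfies $\TN{P}=\TN{I-P}$~\cite{Szy06}. Therefore
$$\TN{X}=\TN{I-SX}\le\frac{\TN{A(I-SX)}}{\sigma_n(A)}=\frac{\OPT_k(A)}{\sigma_n(A)} .$$
By~\eqref{eq:cor}, the error is at most $(1+\kappa\sqrt{2k/r})\,\OPT_k(A)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

A vertex cover of a hypergraph is a set of vertices that meets every edge. We reduce from the following gap problem.

\begin{lemma}[Dinur, Guruswami, Khot and Regev~\cite{DGKR05}]\label{lem:dgkr}
Fix an integer $q\ge3$ and $\nu\in(0,1)$. Given a $q$-uniform hypergraph on $N$ vertices, it is NP-hard to distinguish the case that some vertex cover has at most $(1+\nu)N/(q-1)$ vertices from the case that every vertex cover has at least $(1-\nu)N$ vertices.
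\end{lemma}

We replace each vertex by a large group of noisy columns. Each edge becomes a signal that is spread thinly over the groups of its vertices. The noise is arranged so that it cancels exactly when a whole block of a group is selected, but behaves like independent noise on any small part of a group.

\paragraph{The construction.}
Let the hypergraph have $\mu\ge1$ edges. Cubic polynomials over a field of characteristic two give $4$-wise independent uniform signs, one for each edge, on a uniform sample space of size $h_0$ with $\mu<h_0\le(2\mu)^4$. Repeat each sample point $qh_0$ times. This gives functions $\chi_e:[h]\to\{-1,1\}$, where $h=qh_0^2$. For all real coefficients $\alpha_e$, they satisfy
\begin{equation}\label{eq:moments}
\frac1h\sum_{a=1}^h\Big(\sum_e\alpha_e\chi_e(a)\Big)^2=\TN{\alpha}^2,
\qquad
\frac1h\sum_{a=1}^h\Big(\sum_e\alpha_e\chi_e(a)\Big)^4\le3\TN{\alpha}^4 .
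\end{equation}

The construction has two parameters: a perfect square $d\ge1$ and a rational $L>1$. The columns are indexed by triples $(v,a,t)$, where $v$ is a vertex, $a\in[h]$ and $t\in[d]$. Thus $n=Nhd$. We say that the column $(v,a,t)$ \emph{belongs to} $v$. For each edge $e$ and each vertex $u\in e$, define vectors in $\R^n$ by
$$
y_e(v,a,t)=\frac{\chi_e(a)}{\sqrt{qhd}}\,\mathbf 1[v\in e],
\qquad
g_{e,u}(v,a,t)=\frac{\chi_e(a)}{\sqrt h}\,\mathbf 1[v=u,\ t=1].
$$
The vectors $y_e$ are orthonormal, and so are the vectors $g_{e,u}$. The inner product $y_{e'}\T g_{e,u}$ equals $1/\sqrt{qd}$ if $e'=e$, and $0$ otherwise. Let $Y$ be the matrix with columns $y_e$. Let $\Pi$ be the orthogonal projector onto the span of all the $g_{e,u}$, and let $Q=I-\Pi$. The instance is
$$
A=\begin{pmatrix}L\,Y\T\\ Q\end{pmatrix},
\qquad
k=h\Big\lfloor\frac{(1+\nu)N}{q-1}\Big\rfloor .
$$
Since $qhd$ is a perfect square, $A$ is rational.

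We have $A\T A=L^2YY\T+Q$. At most $\mu$ of its eigenvalues exceed $1$, and at least $n-q\mu$ of them are at least $1$. As $q\mu<h\le k\le n-h$, it follows that $\TN{A-A_k}=1$.

\begin{lemma}[Completeness]\label{lem:yes}
Suppose that some vertex cover has at most $(1+\nu)N/(q-1)$ vertices. Then $A$ has a $(k,\sqrt{qd})$-decomposition with error $1$. If $d=1$, it also has a $(k,(1-1/L)\sqrt q)$-decomposition with error $1$.
\end{lemma}

\begin{proof}
Enlarge the cover to a set $U$ of exactly $k/h$ vertices. Let $S$ sample the $k$ columns $(v,a,1)$ with $v\in U$. Choose $u(e)\in e\cap U$ for each edge $e$. For $\theta\in(0,1]$, put
$$Z=\theta\sqrt{qd}\sum_eg_{e,u(e)}\,y_e\T .$$
All nonzero rows of $Z$ are sampled by $S$. Hence $Z=SX$ for a matrix $X$ with $\TN{X}=\TN{Z}=\theta\sqrt{qd}$. Since $QZ=0$ and $Y\T Z=\theta Y\T$,
$$(A-ASX)\T(A-ASX)=L^2(1-\theta)^2\,YY\T+Q .$$
For $\theta=1$, this matrix has norm $1$. If $d=1$, then $y_e=q^{-1/2}\sum_{u\in e}g_{e,u}$, so $YY\T\preceq\Pi$. In that case $\theta=1-1/L$ also gives norm $1$.
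\end{proof}

\begin{lemma}[Soundness]\label{lem:no}
Suppose that every vertex cover has at least $(1-\nu)N$ vertices. Let $0<\delta<1/3$ and
$$\zeta=\frac{\delta}{d\,(1-\sqrt{3\delta})}.$$
Every set $C$ of at most $(1-\nu)\delta Nh$ columns satisfies
$$
\TN{A-CC^\dagger A}\ge\frac{1-\sqrt\zeta}{L^{-1}+\sqrt\zeta},
\qquad\text{and, if }d=1,\qquad
\TN{A-CC^\dagger A}^2\ge\frac{1+\zeta}{L^{-2}+\zeta}.
$$
\end{lemma}

\begin{proof}
Fewer than $(1-\nu)N$ vertices have more than $\delta h$ selected columns, so these vertices do not form a cover. Fix an edge $e$ each of whose vertices has at most $\delta h$ selected columns. Let $S$ sample the selected columns that belong to vertices of $e$. Then
\begin{equation}\label{eq:mass}
\TN{S\T y_e}^2\le\frac{q\delta h}{qhd}=\frac\delta d .
\end{equation}

We first show that $S$ captures little of any vector $w$ in the range of $\Pi$. The part of $w$ on the columns of a vertex $u$ has the form $w_u=\sum_{e'\ni u}\alpha_{e'}g_{e',u}$. By~\eqref{eq:moments}, the fourth powers of its entries sum to at most $3\TN{w_u}^4/h$. By Cauchy--Schwarz, the squares of any $\delta h$ or fewer of its entries sum to at most $\sqrt{3\delta}\,\TN{w_u}^2$. Summing over $u\in e$ gives $\TN{S\T w}^2\le\sqrt{3\delta}\,\TN{w}^2$. Equivalently, $\TN{S\T\Pi S}\le\sqrt{3\delta}$, and so
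\begin{equation}\label{eq:noise}
S\T QS\succeq(1-\sqrt{3\delta})\,I .
\end{equation}

Now define
$$z=-QS\,(S\T QS)^{-1}S\T y_e,$$
with $z=0$ if $S$ samples nothing. Then $Qz=z$ and $S\T(y_e+z)=0$. By~\eqref{eq:mass} and~\eqref{eq:noise},
$$\TN{z}^2=y_e\T S\,(S\T QS)^{-1}S\T y_e\le\zeta .$$
The matrix $Q$ is block diagonal, with one block for each vertex. Hence $z$, like $y_e$, is supported on columns that belong to vertices of $e$. It follows that $y_e+z$ vanishes at \emph{every} selected index.

Let $x$ be the vector whose first block has $1/L$ in position $e$ and zeros elsewhere, and whose second block is $z$. Then $A\T x=y_e+z$, so $x$ is orthogonal to all columns of $C$. Therefore
$$\TN{A-CC^\dagger A}\ge\frac{\TN{A\T x}}{\TN{x}}=\frac{\TN{y_e+z}}{\sqrt{L^{-2}+\TN{z}^2}} .$$
The first bound follows from the triangle inequality. If $d=1$, then $y_e$ lies in the range of $\Pi$, so $\TN{y_e+z}^2=1+\TN{z}^2$. The second bound follows because $(1+t)/(L^{-2}+t)$ is decreasing in $t$.
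\end{proof}

It remains to choose the parameters. In both parts $q$ and $\nu$ are constants, and $A$ has polynomial size.

\paragraph{Part (a).}
Take
$$d=1,\qquad\nu=\frac13,\qquad L=1+2\eps,\qquad q=\Big\lfloor\frac{\gamma^2L^2}{4\eps^2}\Big\rfloor,\qquad\delta=\frac1{12L^2}.$$
Since $\gamma\ge4\eps$, we have $q\ge4$ and $q-1\ge\gamma^2L^2/(8\eps^2)$. Also $(1-1/L)\sqrt q=2\eps\sqrt q/L\le\gamma$, so Lemma~\ref{lem:yes} gives the \textsc{Yes} case.

For the \textsc{No} case, the bound $k\le\frac43Nh/(q-1)$ gives
$$(1-\nu)\delta Nh\ge\frac{\delta(q-1)k}{2}\ge\frac{\gamma^2k}{192\,\eps^2}.$$
Since $\sqrt{3\delta}\le1/2$, we have $\zeta\le2\delta\le L^{-2}$. By Lemma~\ref{lem:no}, any set of at most this many columns has squared error at least
$$\frac{1+L^{-2}}{2L^{-2}}=\frac{L^2+1}2=1+2\eps+2\eps^2>(1+\eps)^2.$$

\paragraph{Part (b).}
Take
$$\nu=\frac\xi3,\qquad q=1+\Big\lceil\frac{6b}{\nu^2}\Big\rceil,\qquad d=(bNh)^{2\lceil1/\xi\rceil},\qquad L=n,\qquad\delta=\frac{bk}{(1-\nu)Nh}.$$
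Then $bk\le bNh\le n^\xi$. Moreover,
$$qdk\le(1+\nu)\frac q{q-1}\,n\le(1+\nu)^2n\le(1+\xi)n,$$
so Lemma~\ref{lem:yes} gives the \textsc{Yes} case.

For the \textsc{No} case, note that $\delta\le2b/(q-1)\le\nu^2/3$, so $\sqrt{3\delta}\le\nu$. This gives both $\sqrt\zeta\le\nu$ and $\sqrt\zeta\le(1-\nu)^{-1}\sqrt{bk/n}$. Since $n\ge q\ge\nu^{-2}$, we also have $L^{-1}\le\nu\sqrt{bk/n}$. By Lemma~\ref{lem:no}, any set of at most $bk$ columns has error at least
$$\frac{1-\nu}{\nu+(1-\nu)^{-1}}\sqrt{\frac n{bk}}\ge\frac{(1-\nu)^2}{1+\nu}\sqrt{\frac n{bk}}\ge(1-\xi)\sqrt{\frac n{bk}} .$$
This completes the proof of Theorem~\ref{thm:hard}.\qed

\section{The key role of adaptivity}\label{sec:adapt}

Algorithm~1 recomputes its scores after each selection. Sorting the leverage scores of $A$ once is not enough, because a column with almost no leverage may be needed to cancel the noise in another column. Let $n=N+2$ with $N\ge20$, and consider
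$$
A=\begin{pmatrix}
L/10&0&(L/\sqrt N)\,\mathbf 1\T\\
1/2&1/2&0\\
0&0&I_N
\end{pmatrix}.
$$
Write the first row as $Lw\T$. Let $C_*$ consist of the first two columns, and let $X=10\,(1,-1)\T w\T$. Then $A-C_*X$ is $A$ with its first row set to zero. This is a $(2,15)$-decomposition with error $1$. By Theorem~\ref{thm:greedy}, Algorithm~1 with $k=2$ reaches error $1+\eps$ with $O(1+\eps^{-2})$ columns.

Now consider the leverage scores of $A$ when $L$ is large. Exactly one singular value exceeds $1$, and its right singular vector tends to $w/\TN{w}$ as $L\to\infty$. The next $N-1$ singular values equal $1$. Their right singular vectors vanish on the first two coordinates and sum to zero. The second coordinate is the only zero of $w$. Hence, for large enough $L\ge10$, the second column has the smallest rank-$k$ leverage score for every $k\le N$.

Suppose that we keep the top $c\le N/20$ columns for any such $k$. Let $J\subseteq[N]$ index those kept among the last $N$. The vector $x=(1/L,\,-1/5,\,-\mathbf 1_J/\sqrt N)$ is orthogonal to the first column and to the columns in $J$, and so to all kept columns. It satisfies $\TN{x}^2\le0.1$ and $\TN{A\T x}^2\ge0.95$, so the error exceeds $3$. The non-adaptive rule thus needs $\Omega(n)$ columns to come within a factor $3$ of two columns with bounded coefficients.

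\section{Extensions}\label{sec:ext}

\subsection{Approximations of rank $k$}

The matrix $CC^\dagger A$ may have rank larger than $k$. In the spectral norm, the construction of Sou and Rantzer~\cite{SR12} reduces the rank with an arbitrarily small loss in our bounds. Let $B=CC^\dagger A$ and $R=A-B$, and fix any $t>\max\{\TN{R},\sigma_{k+1}(A)\}$. Put
$$W=(t^2I-R\T R)^{1/2},\qquad\hat A=(BW^{-1})_k\,W .$$
The matrix $B\T B-W^2=A\T A-t^2I$ has at most $k$ nonnegative eigenvalues. By Sylvester's law of inertia, $\sigma_{k+1}(BW^{-1})<1$. The matrix $\hat A$ has rank at most $k$, and its columns lie in the span of $C$. Hence
$$(A-\hat A)\T(A-\hat A)=R\T R+(B-\hat A)\T(B-\hat A)\preceq R\T R+W^2=t^2I.$$
The bounds in Theorem~\ref{thm:greedy} and Corollaries~\ref{cor:count} and~\ref{cor:opt} are all at least $\sigma_{k+1}(A)$. They therefore hold, up to an arbitrarily small additive term, for a rank-$k$ approximation in the span of $C$.

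\subsection{Nystr\"om approximation}

Both algorithms depend on $A$ only through $K=A\T A$. For $C=AS$, the Gram matrix of the residual is $K-KS(S\T KS)^\dagger S\T K$, which is the error of the Nystr\"om approximation of $K$. Its spectral norm is $\TN{A-CC^\dagger A}^2$. With the errors squared, our upper and lower bounds thus apply to choosing Nystr\"om landmarks for a positive semidefinite matrix.

\section{Concluding Remarks}

Assume $\mathrm P\ne\mathrm{NP}$ and fix $\gamma\ge4\eps$. Then a polynomial-time algorithm needs $\Theta(\gamma^2k/\eps^2)$ columns to come within a factor $1+\eps$ of every $(k,\gamma)$-decomposition in the spectral norm. Deterministic leverage score sampling, with a warm start and weighted scores recomputed on the residual, attains this number up to a factor $O(\log(2k))$.

Two questions remain open. We do not know whether some other weighting of the scores removes that logarithm without a semidefinite program. We also do not know whether the guarantee can be obtained in time close to the number of nonzero entries of $A$.

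\begin{thebibliography}{99}\small

\bibitem{ALSW21} Z.~Allen-Zhu, Y.~Li, A.~Singh and Y.~Wang. Near-optimal discrete optimization for experimental design: a regret minimization approach. \emph{Math. Program.}, 2021.

\bibitem{ABF16} J.~Altschuler, A.~Bhaskara, G.~Fu, V.~Mirrokni, A.~Rostamizadeh and M.~Zadimoghaddam. Greedy column subset selection: new bounds and distributed algorithms. \emph{ICML}, 2016.

\bibitem{ABD23} R.~Armstrong, A.~Buzali and A.~Damle. Structure-aware analyses and algorithms for interpolative decompositions. arXiv:2310.09452.

\bibitem{AK07} S.~Arora and S.~Kale. A combinatorial, primal-dual approach to semidefinite programs. \emph{STOC}, 2007.

\bibitem{BSS12} J.~Batson, D.~Spielman and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 2012.

\bibitem{BBC20} A.~Belhadji, R.~Bardenet and P.~Chainais. A determinantal point process for column subset selection. \emph{J. Mach. Learn. Res.}, 2020.

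\bibitem{BDM14} C.~Boutsidis, P.~Drineas and M.~Magdon-Ismail. Near-optimal column-based matrix reconstruction. \emph{SIAM J. Comput.}, 2014. arXiv:1103.0995.

\bibitem{CXX23} J.-F.~Cai, Z.~Xu and Z.~Xu. Interlacing polynomial method for the column subset selection problem. arXiv:2303.07984.

\bibitem{CH94} T.~F.~Chan and P.~C.~Hansen. Low-rank revealing QR factorizations. \emph{Numer. Linear Algebra Appl.}, 1994.

\bibitem{Civ14} A.~\c{C}ivril. Column subset selection problem is UG-hard. \emph{J. Comput. Syst. Sci.}, 2014.

\bibitem{CM12} A.~\c{C}ivril and M.~Magdon-Ismail. Column subset selection via sparse approximation of SVD. \emph{Theoret. Comput. Sci.}, 2012.

\bibitem{CMM17} M.~B.~Cohen, C.~Musco and C.~Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. \emph{SODA}, 2017.

\bibitem{CNW16} M.~B.~Cohen, J.~Nelson and D.~P.~Woodruff. Optimal approximate matrix product in terms of stable rank. \emph{ICALP}, 2016.

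\bibitem{DGKR05} I.~Dinur, V.~Guruswami, S.~Khot and O.~Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. \emph{SIAM J. Comput.}, 2005.

\bibitem{DMM08} P.~Drineas, M.~W.~Mahoney and S.~Muthukrishnan. Relative-error CUR matrix decompositions. \emph{SIAM J. Matrix Anal. Appl.}, 2008.

\bibitem{FKT15} D.~Foster, H.~Karloff and J.~Thaler. Variable selection is hard. \emph{COLT}, 2015.

\bibitem{GE96} M.~Gu and S.~C.~Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. \emph{SIAM J. Sci. Comput.}, 1996.

\bibitem{GS12} V.~Guruswami and A.~K.~Sinop. Optimal column-based low-rank matrix reconstruction. \emph{SODA}, 2012.

\bibitem{IS25} I.~C.~F.~Ipsen and A.~K.~Saibaba. Many (most?) column subset selection criteria are NP hard for a few columns. arXiv:2511.02740.

\bibitem{Jol72} I.~T.~Jolliffe. Discarding variables in a principal component analysis. I: Artificial data. \emph{Applied Statistics}, 1972.

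\bibitem{McC18} S.~R.~McCurdy. Ridge regression and provable deterministic ridge leverage score sampling. \emph{NeurIPS}, 2018.

\bibitem{M23} R.~Murray, J.~Demmel, M.~W.~Mahoney et al. Randomized numerical linear algebra: a perspective on the field with an eye to software. arXiv:2302.11474.

\bibitem{Nat95} B.~K.~Natarajan. Sparse approximate solutions to linear systems. \emph{SIAM J. Comput.}, 1995.

\bibitem{OMG22} B.~Ordozgoiti, A.~Matakos and A.~Gionis. Generalized leverage scores: geometric interpretation and applications. \emph{ICML}, 2022.

\bibitem{OZ18} A.~I.~Osinsky and N.~L.~Zamarashkin. Pseudo-skeleton approximations with better accuracy estimates. \emph{Linear Algebra Appl.}, 2018.

\bibitem{PKB14} D.~Papailiopoulos, A.~Kyrillidis and C.~Boutsidis. Provable deterministic leverage score sampling. \emph{KDD}, 2014. arXiv:1404.1530.

\bibitem{Pis81} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.

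\bibitem{Shi21} Y.~Shitov. Column subset selection is NP-complete. \emph{Linear Algebra Appl.}, 2021.

\bibitem{SR12} K.~C.~Sou and A.~Rantzer. On a generalized matrix approximation problem in the spectral norm. \emph{Linear Algebra Appl.}, 2012.

\bibitem{Szy06} D.~B.~Szyld. The many proofs of an identity on the norm of oblique projections. \emph{Numer. Algorithms}, 2006.

\bibitem{Tro09} J.~A.~Tropp. Column subset selection, matrix factorization, and eigenvalue optimization. \emph{SODA}, 2009.

\end{thebibliography}

\end{document}
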